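# Q-Learning Without a Clock: Tight Regret Limits for Shift-Aware Exploration in Non-Stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a redesigned bonus, learning rate or change detector can protect Q-learning against shifts in the transition function. Bui et al. (2026) rescale the bonus by a transition likelihood and state an $\tilde O(\sqrt K)$ regret bound for $K$ episodes with one shift. We consider all *local* agents, in which a state uses only its own experience and that of the states downstream of it. We also allow $B$ global broadcasts of arbitrary content. For horizon $H$, more than $H$ states and $L$ shifts, we prove that the minimax regret is

$$\min\Big\{L^{1/H}K^{1-1/H},\ \sqrt{LK}+LK/B\Big\},$$

up to logarithms and polynomial factors in the size of the MDP. The lower bound holds for deterministic MDPs, even with an exact likelihood oracle. Without broadcasts, one shift forces a regret exponent that tends to one with the horizon, and random dithering is already optimal. A model-free algorithm recovers square-root regret with about $\sqrt{LK}$ content-free clock ticks, and for $H\ge3$ this many are necessary.

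## 1 Introduction

Q-learning with upper confidence bounds (QUCB) has regret $\tilde O(\sqrt{H^5SAK})$ in a stationary episodic Markov Decision Process (MDP) with $S$ states and $A$ actions (Jin et al., 2018). Each state-action pair keeps its own statistics, and Bellman backups carry information to earlier steps. Bui et al. (2026) keep this architecture when the transition function may shift. Their algorithm, DQUCB, divides the bonus by the likelihood of the observed transition. They state that its oracle version retains the stationary regret rate.

We ask what the best algorithm with this architecture can achieve. The answer is far from $\sqrt K$. Consider a chain of $H-1$ costly actions. An agent with regret $R$ can take each of them on roughly an $R/K$ fraction of its visits. To see a change at the end of the chain, it must take all of them in one episode.

Early in learning, visit counts coordinate these attempts because they are all small together. An adversary can destroy this coordination by advancing each count by a random amount. The attempts then coincide with frequency about $(R/K)^{H-1}$. A change goes unnoticed for $(K/R)^{H-1}$ episodes, which suggests $R\gtrsim K^{1-1/H}$.

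The difficulty is that the attempts need not be independent. A state can observe everything downstream and time its actions accordingly. We show by an encoding argument that this does not help.

| Number of broadcasts | Minimax regret | Attained by |
|---|---|---|
| $B\le L(K/L)^{1/H}$ | $L^{1/H}K^{1-1/H}$ | Dither-Q |
| $L(K/L)^{1/H}\le B\le\sqrt{LK}$ | $LK/B$ | Tick-QUCB |
| $B\ge\sqrt{LK}$ | $\sqrt{LK}$ | Tick-QUCB |

*Table 1: Rates up to logarithms and polynomial factors in $S,A,H$. The last row is the known rate for unrestricted agents.*

Table 1 summarizes the results. In detail:

- We prove the lower bounds for arbitrary local rules with unlimited memory, shared randomness and exact likelihoods. The rate without broadcasts also holds with a fixed initial state once $L\ge H-1$.
- For $H\ge4$, every local agent without broadcasts that has $\tilde O(\sqrt K)$ stationary regret has linear regret under one shift. This disproves Theorem 4.1 of Bui et al. (2026).
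- We match the lower bounds with two algorithms that use no oracle. One attains the rate stated for DQUCB, up to logarithms, in $\tilde O(HSA)$ space.

## 2 Preliminary

### 2.1 Episodic MDPs with several shifts

There are $K$ episodes of $H\ge2$ steps. The rewards $r_h(s,a)\in[0,1]$ are deterministic, known and fixed. Episode $k$ has initial state $s_1^k$ and transition function $\mathbb P^k=(\mathbb P_h^k)_h$. An oblivious adversary chooses both sequences.

A *shift* is an episode with $\mathbb P^k\ne\mathbb P^{k-1}$. There are at most $L$ shifts, where $1\le L\le K$, and the agent knows $K$ and $L$. The case $L=1$, with adversarial initial states, is the episodic setting of Bui et al. (2026).

Let $V_h^{*,k}$ and $Q_h^{*,k}$ be the optimal values under $\mathbb P^k$. Let $G_h^k$ be the reward collected from step $h$ to the end of episode $k$. Define

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V_1^{*,k}(s_1^k)-G_1^k\big),\qquad \iota=\ln(2HK^2).$$

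### 2.2 Local agents and broadcasts

A *site* is a pair $x=(h,s)$. A step at this site produces a *record* $(h,s,a,s')$. In the lower bounds, the record also contains the exact distribution $\mathbb P_h^k(\cdot\mid s,a)$. A site $y$ is *downstream* of $x$ if $y=x$, or if a chain of transitions observed so far leads from $x$ to $y$.

Before any episode, a coordinator that sees the whole history may send a *broadcast*. Its timing, content and length are unrestricted. The *view* of $x$ is the chronological list of all broadcasts and all records made at sites downstream of $x$. Records carry no episode numbers.

**Definition 2.1.** An agent is *$B$-local* if it makes at most $B$ broadcasts in every run, and its action at each site is a function of that site, its view, and a random seed shared by all sites and the coordinator.

QUCB is $0$-local. Indeed, $Q_h(s,\cdot)$ is determined by the records at $(h,s)$ and the past values of $V_{h+1}$ at observed successors. By backward induction, the view determines these values.

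The same argument covers any bonus, learning rate, density estimate, sliding window or change detector computed from a pair's own data. It also covers UCBVI with step-dependent estimates (Azar et al., 2017). A global restart costs one broadcast, and a doubling schedule costs $O(\log K)$. Every agent that selects a Markov policy for each episode is $K$-local, since it can broadcast that policy.

## 3 Dithered Q-Learning and Q-Learning UCB with Clock Ticks

**Without broadcasts**, each pair tracks its Bellman target with the Fixed-Share forecaster of Herbster and Warmuth (1998), specified in Appendix A.9. Actions are drawn by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). There is no bonus.

**Algorithm 1 (Dither-Q).** Set $g=(K/(SL\iota))^{1/H}$ and $\lambda=g/(8H)$. Let $Q_H=r_H$. For $h<H$, let $Q_h(s,a)$ be the current prediction of the forecaster for $(h,s,a)$. Let $V_h(s)=\min\{H-h+1,\max_aQ_h(s,a)\}$. At site $(h,s)$:

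1. Choose a maximizer $\hat a$ of $Q_h(s,\cdot)$, and put $\Delta(a)=Q_h(s,\hat a)-Q_h(s,a)$.
2. Play each $a\ne\hat a$ with probability $1/(A+\lambda\Delta(a))$, and play $\hat a$ otherwise. Observe $s'$.
3. If $h<H$, give the target $r_h(s,a)+V_{h+1}(s')$ to the forecaster of the action played.

**With broadcasts**, each action has several Q-values with different lifetimes. The broadcasts only tell the sites when these values expire.

**Algorithm 2 (Tick-QUCB).** For $B\ge1$, set

$$\eta=\sqrt{\frac{HL}{SAK}},\qquad \tau_0=\big\lceil\max\{K/B,\ H/\eta\}\big\rceil,\qquad \tau_j=2^j\tau_0.$$

Use all scales $j\ge0$ with $\tau_j\le K/L$, and act arbitrarily if there are none. Broadcast a tick every $\tau_0$ episodes. Keep an entry $Q_h(s,a,j)$ and a list of targets for each $(h,s,a,j)$. Let $V_h(s)=\max_{a,j}Q_h(s,a,j)$ and $V_{H+1}=0$.

1. Initially, and after every $\tau_j$ episodes, set all entries of scale $j$ to $H$ and empty their lists.
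2. At site $(h,s)$, choose a maximizer $(a,j)$, play $a$ and observe $s'$.
3. Append $r_h(s,a)+V_{h+1}(s')$ to the chosen entry's list. For every power of two $n\ge1$ dividing the new length, set
$$Q_h(s,a,j)\leftarrow\min\big\{Q_h(s,a,j),\ (\text{mean of the last }n\text{ targets})+\eta\tau_j/n\big\}.$$

**Remark 3.1 (Complexity).** Dither-Q is $0$-local and stores $K+1$ weights per triple. Tick-QUCB is $B$-local. Each of its lists can be replaced by one running sum per power of two. It then stores $O(HSA\log^2K)$ numbers and takes $O(A\log K)$ amortized time per step.

## 4 Theoretical analysis

We begin with the lower bounds. In Theorems 4.1–4.3, assume $S\ge H+1$ and $A\ge2$. The letter $c$ denotes a positive absolute constant, and $LK/0=\infty$.

**Theorem 4.1.** *Let $K\ge2^{12}H^2L$. For every $B$-local agent, there is an instance with deterministic transitions and at most $L$ shifts on which*

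$$\mathrm{Regret}(K)\ge\frac cH\min\Big\{L^{1/H}K^{1-1/H},\ \sqrt{LK}+\frac{LK}B\Big\}.$$

With a few more shifts, the first rate does not require adversarial initial states.

**Theorem 4.2.** *Let $L\ge H-1$ and $K\ge2L$. For every $0$-local agent, there is an instance with deterministic transitions, a fixed initial state and at most $L$ shifts on which $\mathrm{Regret}(K)\ge(c/H)L^{1/H}K^{1-1/H}$.*

Agents that are efficient in stationary MDPs fare worse still.

**Theorem 4.3.** *Suppose a $0$-local agent has regret at most $R>0$ on every instance without a shift. Put $m=\lfloor K/H\rfloor$. On some instance with one shift,*

$$\mathrm{Regret}(K)\ge\frac38\min\Big\{m,\ \Big\lfloor\frac18\Big(\frac m{32eR}\Big)^{H-1}\Big\rfloor\Big\}.$$

*This remains true if the agent becomes unrestricted as soon as it uses a changed transition.*

**Remark 4.4 (Consequence for DQUCB).** For fixed $H\ge4$ and $R=\tilde O(\sqrt K)$, the bound is linear in $K$. The oracle likelihood ratio in DQUCB equals one until a changed transition is used, so until then DQUCB is QUCB. Oracle DQUCB therefore has linear regret on a deterministic instance, contrary to Theorem 4.1 of Bui et al. (2026). The failure is in their Lemma A.2, which asserts optimism for the shifted MDP at every pair. A bonus cannot raise the value of a pair that is not visited.

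The two algorithms match Theorem 4.1 for every $B$.

**Theorem 4.5.** *Dither-Q satisfies $\mathrm{Regret}(K)\le25H^2A(SL\iota)^{1/H}K^{1-1/H}$.*

**Theorem 4.6.** *Tick-QUCB satisfies $\mathrm{Regret}(K)=O\big(\iota^3\sqrt{H^5SALK}+HLK/B\big)$.*

**Remark 4.7 (What the broadcasts are for).** Take $L=1$ and $H\ge3$. Up to $K^{1/H}$ broadcasts leave the regret exponent unchanged, even if each contains the whole history. Square-root regret needs about $\sqrt K$ broadcasts, although the environment changes only once. Ticks suffice, so richer messages never improve the rate in $K$, $L$ or $B$.

Theorems 4.1–4.3 follow from the encoding argument in Lemma A.1. Theorem 4.5 propagates squared prediction errors through the layers. Theorem 4.6 bounds underestimation and overestimation separately. All proofs are in Appendix A.

## 5 Related work

**Regret under abrupt shifts.** Garivier and Moulines (2011) hide a change in a period when an arm is rarely sampled. The depth-one case of Lemma A.1 is this argument. Gerogiannis et al. (2026) prove the lower bound $\Omega(\sqrt{H^3SALK})$ for unrestricted agents, and match it under reachability and separation assumptions. The $\sqrt{LK}$ term of Theorem 4.1 is therefore not new.

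Mao et al. (2020) use periodic restarts. Wei and Luo (2021) use multiscale restarts to obtain $\tilde O(\sqrt{H^5SALK})$ without knowing $L$. Gerogiannis et al. question one step of that analysis, which we do not use. All three algorithms rely on a global schedule, and Theorem 4.1 shows that some such coordination is necessary.

**Lower bounds for particular architectures.** Mendelson and Tadmor (2025) prove one-shift lower bounds for specific bandit algorithms. These include linear regret for UCB and $K^{2/3}$ for sliding-window UCB.

The closest work is Hou (2024), on distributed bandit learning in trees with $d$ decision stages. Hou also uses a chain along which exploration probabilities multiply. He proves an $O(K^{d/(d+1)})$ upper bound, by an algorithm that passes reach probabilities forward, and an $\Omega(K^{(d-1)/d})$ lower bound for time-homogeneous oracle policies. That restriction prevents a parent from using history to infer its children's internal state. Our lower bound gives the parent their entire history, allows broadcasts, and has a matching exponent. The models differ, so it does not close the gap in Hou's setting.

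**Algorithmic ingredients.** Tick-QUCB combines multiscale lifetimes (Wei and Luo, 2021), minima of windowed confidence bounds (Seznec et al., 2020), blockwise Q-updates (Zhang et al., 2020), and bonuses of order $1/n$ that give approximate optimism (Lee and Oh, 2025).

## 6 Conclusion and Discussion

We determined the minimax dependence on $K$, $L$ and $B$, up to logarithms, for agents built from local statistics and Bellman backups. Within this architecture, no improvement of the bonus or the density estimate beats $K^{1-1/H}$ under one shift. A coarse shared clock removes the obstacle at little computational cost.

The polynomial factors in $S$, $A$ and $H$ do not match, and both algorithms need a bound on $L$. The case $S\le H$ remains open. Agents that pool data across unrelated states, such as DQUCB with a shared kernel estimate or a neural network, need not be $0$-local. We also do not treat discounted MDPs, where cycles can make every state downstream of every other.

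## Appendix A Proofs

### A.1 Notations

**The staircase.** The MDP $M$ has states $1,\dots,H+1$ and actions *stay* and *climb*. Further states are unused, and further actions duplicate *stay*. For $i\le H-1$, call the site $(i,i)$ *corner $i$*.

Choosing *climb* at corner $i$ leads to state $i+1$, and only such moves count as climbs. Every other transition leaves the state unchanged. Rewards occur only at step $H$ and do not depend on the action:

$$r_H(i)=\frac{H-i}{2H}\quad(i\le H),\qquad r_H(H+1)=1.$$

The *top climb* is the climb at corner $H-1$. The MDP $\bar M$ differs from $M$ only in that the top climb leads to state $H+1$.

In $M$, each climb costs regret $1/(2H)$. In $\bar M$, an episode that starts in a state $i\le H-1$ and makes no top climb costs at least $1/2$.

**Blocks.** Fix integers $1\le d\le H-1$ and $1\le w\le m$, and put $i_0=H-d$. A *block* consists of $Hm$ episodes, scheduled as follows.

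1. Draw $n_{i_0},\dots,n_{H-1}$ independently and uniformly from $\{1,\dots,m\}$.
2. For $i=H-1,H-2,\dots,i_0$ in this order, run *phase $i$*: $n_i$ episodes starting in state $i$.
3. Start all remaining episodes in state $i_0$. The first $w$ of them form the *window*.

A *routed block* has $d=H-1$ and starts every episode in state 1. During phase $i\ge2$, all actions at $(1,1)$ lead to state $i$. These routing steps count neither as visits to corner 1 nor as climbs. Each climb still costs $1/(2H)$.

**Algorithmic quantities.** A superscript $k$ on $Q$ or $V$ denotes the value at the start of episode $k$. Put $y_h^k=r_h(s_h^k,a_h^k)+V_{h+1}^k(s_{h+1}^k)$. For Tick-QUCB, also put

$$z_h^k=V_h^k(s_h^k)-Q_h^{*,k}(s_h^k,a_h^k),\qquad \rho_k=\max_{h,s}\big(V_h^{*,k}(s)-V_h^k(s)\big)_+.$$

### A.2 Useful Lemmas

**Lemma A.1 (Hidden shift).** *Run a block or routed block in $M$ against a $B$-local agent. It may follow any earlier schedule that uses the kernels of A.1 and is independent of the $n_i$. Let $X$ be the number of climbs in the block. Let $Y$ be its number of broadcasts if $d>1$, and $Y=0$ if $d=1$. Put*

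$$u=\frac{dm}{e}(8w)^{-1/d}.$$

*If $\mathbb EY+\mathbb EX/u\le1/8$, then switching to $\bar M$ at the start of the window causes expected regret at least $3w/8$ in the window.*

**Lemma A.2 (Fixed-Share; Herbster and Warmuth, 1998).** *There is an online forecaster with predictions $\hat y_t\in[0,H]$ and the following property. For any $n\le K$ targets $y_t\in[0,H]$ and any sequence $q_t\in[0,H]$ with at most $L$ changes,*

$$\sum_{t\le n}\big[(\hat y_t-y_t)^2-(q_t-y_t)^2\big]\le\Gamma:=9H^2L\iota.$$

The next two lemmas concern Tick-QUCB with $\tau_0\le K/L$.

**Lemma A.3 (Underestimation).** *$U:=\mathbb E\sum_k\rho_k=O(HL\tau_0+H^3L\iota^2/\eta)$.*

**Lemma A.4 (Overestimation).** *There is $C=O(HSA\eta K\iota^3)$ such that, in every run and for every $h$,*

$$\sum_k\big(V_h^k(s_h^k)-y_h^k\big)\le C+\frac1{2H}\sum_k|z_h^k|.$$

### A.3 Proof of Theorem 4.1

Put $J=\lceil L/2\rceil$ and $\kappa=K/(HJ)$. We use $J$ epochs of $N$ independent blocks each, with $w=m=\lfloor\kappa/N\rfloor$. The parameters $d$ and $N$ are chosen below.

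Construct the epochs in order. Given the random schedule for the earlier epochs, consider running the next one entirely in $M$. Take expectations over both the schedule and the seed, and apply the first case that holds.

- **(a)** If $d>1$ and the epoch has more than $N/16$ broadcasts in expectation, keep it. At most $16B/N$ epochs are of this type.
- **(b)** If it has more than $Nu/16$ climbs in expectation, keep it. Its expected regret is at least $Nu/(32H)$.
- **(c)** Otherwise, some block has $\mathbb EY+\mathbb EX/u\le1/8$. Use $\bar M$ from that block's window to the end of the epoch. By Lemma A.1, the expected regret is at least $3m/8$.

Leftover episodes keep the last kernel, so there are at most $2J-1\le L$ shifts. The choice of case does not depend on the realized run, and later choices do not affect earlier epochs. Some realization of the schedule has regret at least the average, and that realization is an oblivious instance. It remains to bound the average.

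**Case $B\le\sqrt{LK}$.** Take $d=H-1$ and $N=\lceil\max\{\kappa^{1/H},32B/J\}\rceil$. The assumption on $K$ gives $\kappa\ge4$ and $B\le K/(64H)$. Hence $N\le\kappa$, and

$$\tfrac14\min\Big\{\kappa^{1-1/H},\ \frac{\kappa J}{32B}\Big\}\le m\le N^d.$$

The upper bound on $m$ gives $Nu\ge dm/(8e)$. Since $d\ge H/2$, each epoch of type (b) or (c) costs at least $m/(512e)$. There are at least $J/2$ such epochs, so the regret is at least

$$\frac{Jm}{1024e}\ge\frac cH\min\Big\{L^{1/H}K^{1-1/H},\ \frac{LK}B\Big\}.$$

This suffices because $LK/B\ge\sqrt{LK}$.

**Case $B>\sqrt{LK}$.** Take $d=1$ and $N=\lceil\sqrt{K/J}\rceil$. Then $u=1/(8e)$ and $m\ge\sqrt{K/J}/(4H)$. No epoch has type (a), and every epoch costs at least $\sqrt{K/J}/(256eH)$. The total is at least $(c/H)\sqrt{LK}$, which suffices because $LK/B<\sqrt{LK}$. ∎

### A.4 Proof of Theorem 4.2

Use $J=\lfloor(L+1)/H\rfloor$ routed blocks, with $m=\lfloor K/(HJ)\rfloor$ and $w=\lfloor m^{1-1/H}\rfloor$. Then

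$$J\ge\frac L{2H},\qquad m\ge\frac K{4L},\qquad u\ge\frac{dw}{8e}.$$

Construct the blocks in order. If $\mathbb EX>u/8$, keep the block, which then costs at least $u/(16H)\ge w/(256e)$. Otherwise, use $\bar M$ from its window to its end. By Lemma A.1, it then costs at least $3w/8$.

Each block has at most $H$ stationary pieces: $H-2$ routing phases, then $M$, then $\bar M$. Leftover episodes keep the last kernel, so there are at most $JH-1\le L$ shifts. The expected regret is at least

$$\frac{Jw}{256e}\ge\frac cH L^{1/H}K^{1-1/H}.$$

Fix a realization of the schedule as before. ∎

### A.5 Proof of Theorem 4.3

Let $w$ be the minimum in the statement, and assume $w\ge1$, since otherwise there is nothing to prove. Use one block with $d=H-1$. The stationary guarantee gives $\mathbb EX\le2HR\le4dR$. The choice of $w$ gives $u\ge32dR$.

Lemma A.1 therefore applies and yields regret $3w/8$. Fix a realization of the schedule. The lemma's proof uses the agent's behavior only up to the first changed transition, which gives the last assertion. ∎

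### A.6 Proof of Theorem 4.5

We show that the regret is at most $25H^2AK/g$. This is trivial if $g<8A$, so assume $g\ge8A$.

First we recall the inverse gap inequality of Foster and Rakhlin (2020). Fix a visit to a site, and abbreviate the estimated and optimal action values by $Q$ and $Q^*$. The action distribution satisfies $\pi(a)\ge1/(A+\lambda\Delta(a))$ for all $a$. Let $a^*$ be optimal, and put $\sigma=\sum_a\pi(a)(Q(a)-Q^*(a))^2$. The arithmetic-geometric mean inequality gives

$$
\begin{aligned}
\sum_a\pi(a)\big(Q^*(a^*)-Q^*(a)\big)
&=\sum_a\pi(a)\Delta(a)+\sum_a\pi(a)(Q-Q^*)(a)+(Q^*-Q)(a^*)-\Delta(a^*)\\
&\le\frac{A-1}\lambda+\Big(\frac1{2\lambda}+\frac{\lambda\sigma}2\Big)+\Big(\frac1{2\lambda\pi(a^*)}+\frac{\lambda\sigma}2\Big)-\Delta(a^*)\\
&\le\frac{2A}\lambda+\lambda\sigma.
\end{aligned}
$$

Define

$$E_h=\mathbb E\sum_k(Q_h^k-Q_h^{*,k})^2(s_h^k,a_h^k),\qquad W_h=\mathbb E\sum_k(V_h^k-V_h^{*,k})^2(s_h^k).$$

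Regret equals the expected sum of the optimal-value gaps of the actions played. Thus

$$\mathrm{Regret}(K)\le\frac{2AHK}\lambda+\lambda\sum_hE_h.\tag{1}$$

We have $|V-V^*|\le\max_a|Q-Q^*|$ and $\pi(a)\ge1/(A+\lambda H)\ge4/g$. Hence $W_h\le gE_h/4$.

For $h<H$, let $\bar y_h^k$ be the conditional mean of $y_h^k$ given the history through $a_h^k$. Sum Lemma A.2 over the pairs $(s,a)$, with comparators $Q_h^{*,k}(s,a)$, and take expectations. The conditional variances cancel, so

$$\mathbb E\sum_k(Q_h^k-\bar y_h^k)^2\le SA\Gamma+\mathbb E\sum_k(Q_h^{*,k}-\bar y_h^k)^2,$$

where action values are evaluated at $(s_h^k,a_h^k)$. By the Bellman equation and Jensen's inequality, the last expectation is at most $W_{h+1}$. Therefore

$$E_h\le2SA\Gamma+4W_{h+1}\le2SA\Gamma+gE_{h+1}.$$

Since $E_H=0$ and $g\ge2$, we get $\sum_hE_h\le8SA\Gamma g^{H-2}$. Substituting into (1) and using $g^H=K/(SL\iota)$ gives

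$$\mathrm{Regret}(K)\le\frac{16H^2AK}g+9HSAL\iota\,g^{H-1}\le\frac{25H^2AK}g.\qquad∎$$

### A.7 Proof of Theorem 4.6

Since $H/\eta\ge1$, we have $HL\tau_0\le2HLK/B+2H^2L/\eta$. If $\tau_0>K/L$, this exceeds $HK$ and the theorem is trivial. Assume $\tau_0\le K/L$.

Let $D_h=\mathbb E\sum_k(V_h^k(s_h^k)-G_h^k)$, with $D_{H+1}=0$. The conditional mean of $G_h^k$ is at most $Q_h^{*,k}(s_h^k,a_h^k)$, so $\mathbb E\sum_kz_h^k\le D_h$. Also $-z_h^k\le\rho_k$. Hence

$$\mathbb E\sum_k|z_h^k|\le D_h+2U=:F_h.$$

By Lemma A.4,

$$F_h-F_{h+1}=\mathbb E\sum_k\big(V_h^k(s_h^k)-y_h^k\big)\le C+\frac{F_h}{2H}.$$

Now $F_{H+1}=2U$ and $(1-1/(2H))^{-H}\le2$, so $F_1\le4U+2HC$. Finally, Lemma A.3 gives

$$\mathrm{Regret}(K)\le U+D_1\le F_1=O\Big(\frac{HLK}B+\frac{H^3L\iota^2}\eta+H^2SA\eta K\iota^3\Big).$$

Substituting $\eta$ completes the proof. ∎

### A.8 Proof of Lemma A.1

Consider the block without the switch to $\bar M$. Condition on the seed and the earlier history. The run is then determined by $n=(n_{i_0},\dots,n_{H-1})$. Call $n$ *successful* if $X\le u$, $Y=0$, and the window contains a top climb. We bound the number of successful vectors.

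**The code.** For successful $n$, stop the run after the first episode of the window that contains a top climb. Let $t\le w$ be its position in the window. Let $x_i$ and $v_i$ be the numbers of climbs and visits at corner $i$ in the stopped block.

The final episode climbs every corner from $i_0$ to $H-1$. Thus $x_i\ge1$, and the last visit to corner $i$ is the one containing its $x_i$-th climb. Moreover,

$$v_{i_0}=n_{i_0}+t,\qquad v_i=n_i+x_{i-1}\quad(i>i_0).\tag{2}$$

The *code* of $n$ is $(t,x_{i_0},\dots,x_{H-1})$.

**The code determines $n$.** Suppose successful vectors $n$ and $n'$ have the same code. We prove $n_i=n_i'$ by downward induction on $i$. Assume that they agree in all coordinates above $i$. The two runs then coincide until phase $i$ begins, and corner $i$ has not yet been visited in this block.

We claim that, for each $l$ for which both stopped runs have an $l$-th visit to corner $i$, this visit produces the same records from that corner onward.

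If $i=i_0$, both runs face the same initial states and kernels for the rest of the block. They coincide entirely, whether or not there are broadcasts.

If $i>i_0$, then $d>1$, so neither run has a broadcast in the block. Consider the set of sites

$$\mathcal D_i=\{(h,s):i\le s\le h\le H\}\cup\{(H,H+1)\}.$$

No kernel of A.1 has a transition leaving $\mathcal D_i$. The view of a site in $\mathcal D_i$ is therefore determined by the chronological list of earlier broadcasts and records in $\mathcal D_i$. These lists agree when phase $i$ begins.

From then on, every episode that meets $\mathcal D_i$ enters it at corner $i$. If the lists agree before the $l$-th visit, locality and deterministic transitions make that visit append the same records in both runs. Induction on $l$ proves the claim.

In both runs, $v_i$ is the index of the visit containing the $x_i$-th climb. The claim gives $v_i=v_i'$, and (2) gives $n_i=n_i'$.

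**Counting.** The $x_i$ are $d$ positive integers with sum at most $u$. The fraction of successful vectors is therefore at most

$$\frac w{m^d}\binom{\lfloor u\rfloor}d\le w\Big(\frac{eu}{dm}\Big)^d=\frac18.$$

Remove the conditioning. By Markov's inequality, the window contains a top climb with probability at most $\mathbb EY+\mathbb EX/u+1/8\le1/4$.

Now switch to $\bar M$ at the start of the window. No record, including its exact transition distribution, changes before the first top climb in the window. With probability at least $3/4$ there is no such climb, and each of the $w$ episodes then costs at least $1/2$. ∎

### A.9 Proof of Lemma A.2

Put a prior on paths in the grid $\{0,H/K,\dots,H\}$. A path starts uniformly and is resampled uniformly with probability $1/(K+1)$ at each step. After target $y_t$, multiply the weight of path $p$ by $f_t(p_t)$, where $f_t(x)=\exp(-(x-y_t)^2/(2H^2))$. Predict the weighted mean of the next coordinate.

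Each $f_t$ is concave on $[0,H]$. Jensen's inequality and telescoping give, for every path $p$,

$$\prod_tf_t(\hat y_t)\ge\mathrm{prior}(p)\prod_tf_t(p_t).$$

Round $q$ to the nearest grid path. This increases its total squared loss by at most $H^2$. The rounded path has prior at least $e^{-1}(K+1)^{-2L-1}$. Taking logarithms, the excess loss is at most

$$H^2+2H^2\big(1+(2L+1)\ln(K+1)\big)\le9H^2L\iota.\qquad∎$$

### A.10 Proof of Lemma A.3

Let $\xi_h^k=V_{h+1}^{*,k}(s_{h+1}^k)-[\mathbb P_h^kV_{h+1}^{*,k}](s_h^k,a_h^k)$. This is a martingale difference whose conditional range has length at most $H$.

Fix $(k,h,n)$, and consider $n$ successive uses of the entry chosen at $(k,h)$, beginning with that use. By the Azuma–Hoeffding inequality, the probability that these uses occur and their $\xi$-sum is below $-H\sqrt{n\iota}$ is at most $e^{-2\iota}$. A union bound over the $HK^2$ choices excludes all these events except with probability $1/(HK)$. The exceptional event contributes at most 1 to $U$. Work outside it.

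Suppose the kernel has been constant since the last reset of scale $j$, and put $\epsilon_j=H^2\iota/(4\eta\tau_j)$. We claim that throughout this period

$$Q_h(s,a,j)\ge Q_h^*(s,a)-(H-h+1)\epsilon_j\quad\text{for all }h,s,a.\tag{3}$$

Use backward induction on $h$. The claim at step $h+1$ gives $V_{h+1}\ge V_{h+1}^*-(H-h)\epsilon_j$, which also holds when $h=H$. The initial value $H$ satisfies (3). Every later candidate value is at least

$$Q_h^*(s,a)-(H-h)\epsilon_j-H\sqrt{\iota/n}+\eta\tau_j/n.$$

Completing the square shows that the last two terms sum to at least $-\epsilon_j$. This proves (3).

Let $\ell_k$ be the position of episode $k$ within its stationary piece. At most $(L+1)\tau_0$ episodes have $\ell_k<\tau_0$, and each contributes at most $H$.

For any other episode, take the largest scale with $\tau_j\le\min\{\ell_k,K/L\}$. The kernel has been constant since its last reset, and $\tau_j$ is at least half of this minimum. By (3),

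$$\rho_k\le H\epsilon_j\le\frac{H^3\iota}{2\eta}\Big(\frac1{\ell_k}+\frac LK\Big).$$

Summing and using $\sum_k1/\ell_k\le(L+1)\ln(eK)$ proves the lemma. ∎

### A.11 Proof of Lemma A.4

All entries lie in $[0,H]$, so $z_h^k\in[-H,H]$. Partition this interval into the central cell $[-1/(2K),1/(2K)]$ and geometric cells of ratio $1+1/(2H)$ on either side. There are $O(H\iota)$ cells. Any $z,z'$ in one cell satisfy

$$|z-z'|\le\frac{|z|}{2H}+\frac1K.\tag{4}$$

Fix an entry $(h,s,a,j)$. Its resets and the shifts cut the episodes into at most $\lceil K/\tau_j\rceil+L\le3K/\tau_j$ periods. Within a period, the entry is nonincreasing and its optimal value is constant. Group its uses in that period by the cell containing $z_h^k$. Each group then occupies consecutive positions in the entry's list.

Within one group, let $q_1\ge\dots\ge q_n$ be the values of the entry when it is chosen. These are the corresponding values $V_h^k(s_h^k)$. Write $y_t$ and $z_t$ for the associated targets and errors. By (4),

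$$\sum_{t\le n}(q_t-q_n)\le\sum_{t\le n}\Big(\frac{|z_t|}{2H}+\frac1K\Big).$$

The list positions of the first $n-1$ uses split into $O(\iota)$ aligned dyadic intervals. Each such interval $I$ was processed by Step 3 before the last use, so $\sum_{t\in I}(q_n-y_t)\le\eta\tau_j$. The last use contributes $q_n-y_n\le H\le\eta\tau_j$. Thus

$$\sum_{t\le n}(q_t-y_t)\le O(\iota\eta\tau_j)+\sum_{t\le n}\Big(\frac{|z_t|}{2H}+\frac1K\Big).$$

Sum over the $O(H\iota)$ cells, the $3K/\tau_j$ periods, the $O(\iota)$ scales and the $SA$ pairs. The first terms total $O(HSA\eta K\iota^3)$. The terms $1/K$ total 1, which is absorbed because $SA\eta K\ge1$. ∎
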